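# ON THE ALMOST EVERYWHERE COST OF ADAPTATION TO UNKNOWN SMOOTHNESS IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Hölder order $\beta$ of a regression function on $\mathbb R^d$ is unknown, the sample size $n$ in the optimal rate at a prescribed point has to be divided by $\log n$. We determine the size of the set of points at which such a loss occurs. For independent observations with sub-Gaussian errors of known scale, a data-driven window for the kernel estimate gives mean squared error $O(n^{-2\beta/(2\beta+d)})$ at almost all $(\mu)$ $x$, for every $\beta\le1$ and every design distribution $\mu$. If $\mu$ has a density, a polynomial version does the same for all $\beta$ up to any fixed bound. If the density is bounded away from zero and infinity, the loss is at most $\log\log n$ outside a set of Hausdorff dimension at most $d/2$, and at most $\log n$ at every interior point. These bounds are sharp. Under uniform design and normal errors, any estimate that has no loss almost everywhere, over an interval of orders, must for some regression function lose $\log\log n$ on a set of dimension $d$ and $\log n$ on a set of dimension at least $d/2$.

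*Key words and phrases*: Regression function, kernel estimate, bandwidth selection, pointwise adaptation, distribution-free rates, Hausdorff dimension.

## 1. Introduction

Consider $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$, where $X$ has distribution $\mu$ on $\mathbb R^d$ and $Y$ is real and integrable. For an estimate $\tilde m_n$ of $m(x)=E\{Y\mid X=x\}$, and for $\beta>0$, put

$$R_n(x)=E(\tilde m_n(x)-m(x))^2,\qquad \gamma=\gamma(\beta)=\frac{2\beta}{2\beta+d}.$$

Devroye (1981) proved that the kernel estimate converges at almost all $(\mu)$ $x$, whatever $\mu$ is. If $m$ is Lipschitz of order $\beta\le1$, a bandwidth of order $n^{-1/(2\beta+d)}$ gives an error of order $n^{-\gamma/2}$ at almost all points (Krzyżak and Pawlak (1987)). This is the optimal rate of Stone (1980). Pawlak (1991) found almost everywhere expansions of the mean and variance, and used them to propose a local bandwidth for nonsmooth regressions with a known type of singularity. For recent work on singular designs, see Schafgans and Zinde-Walsh (2026). We ask whether the almost everywhere rate survives when $\beta$ is unknown.

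At a prescribed point the optimal rate does not survive. Lepski (1990) and Brown and Low (1996) showed that adaptation replaces $n^{-\gamma}$ by $(\log n/n)^{\gamma}$. Logarithmic factors accordingly appear in the pointwise bounds for local bandwidth rules. See Lepski *et al.* (1997), Gaïffas (2005) for degenerate designs, and Kpotufe and Garg (2013) for unknown local dimension.

The loss disappears if the error is integrated over $x$ (Lepski (1991)), even over suitably shrinking neighborhoods (Cai and Low (2005)). Similarly, Cai *et al.* (2014) obtained adaptive confidence bands by giving up coverage on a small set. These are the closest results known to us. An integrated bound does not, however, give the optimal rate at individual points. For each $n$, Markov's inequality leaves out a set of small but fixed measure, and these sets may visit every point infinitely often.

In this paper we fix the distribution, let $n\to\infty$, and study where $R_n(x)=O((w_n/n)^\gamma)$. We assume that $m$ is Hölder on an open set and that the errors there are sub-Gaussian with a known constant. One selection rule then attains, on that set,

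1. $w_n=1$ at almost all $(\mu)$ points;
2. $w_n=\log\log n$ outside a set of Hausdorff dimension at most $d/2$;
3. $w_n=\log n$ everywhere.

The first statement holds for every $\mu$ when the rule is applied to local averages and $\beta\le1$. It holds for every absolutely continuous $\mu$ when polynomials of degree $\ell$ are used and $\beta\le\ell+1$. The other two statements assume a density bounded away from zero and infinity. The third is the classical rate. We also prove that no estimate with the first property can improve on the second, either in the factor or in the dimension.

## 2. Preliminaries

We use the maximum norm, and $S_{x,h}$ is the open ball with center $x$ and radius $h$. Lebesgue measure is $\lambda$ and Hausdorff dimension is $\dim$.

Let $G$ be open and let $\beta,L,\sigma>0$. We call $m$ *Hölder of order $\beta$ on $G$*, with constant $L$, if for each $x\in G$ there is a polynomial $\tau_x$ of degree less than $\beta$ such that

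$$|m(y)-\tau_x(y)|\le L\|y-x\|^\beta,\qquad y\in G. \tag{2.1}$$

Our condition on the errors is

$$E\{e^{t(Y-m(X))}\mid X=y\}\le e^{t^2\sigma^2/2},\qquad t\in\mathbb R,\quad y\in G. \tag{2.2}$$

Fix an integer $\ell\ge0$, and let $M$ be the dimension of the space of polynomials of degree at most $\ell$. Choose nodes $z_1,\dots,z_M\in(0,1)^d$ at which interpolation from this space is uniquely solvable. Put $W=[-1,2)^d$. If $\ell=0$, let $W_1=W$. If $\ell\ge1$, let $W_1,\dots,W_M\subset W$ be disjoint closed cubes centered at the nodes, so small that interpolation remains uniquely solvable for any choice of one node from each. There is $\Lambda\ge1$ such that the Lagrange polynomials of every such choice satisfy

$$\sum_{a=1}^M|l_a(z)|\le\Lambda,\qquad z\in[0,1]^d. \tag{2.3}$$

A dyadic cube $Q$ of level $j$ has side $h(Q)=2^{-j}$. The dilation and translation taking $[0,1)^d$ onto $Q$ take $W,W_a,z_a$ to $W(Q),W_a(Q),z_a(Q)$. We call $W(Q)$ the *window* of $Q$. It contains $S_{x,h(Q)}$ for every $x\in Q$. Set

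$$p(Q)=\min_a\mu(W_a(Q)).$$

Given a sample, the *count* of $Q$ is the smallest of the numbers of observations in $W_1(Q),\dots,W_M(Q)$. Suppose the count is $r$. For $i=1,\dots,r$, interpolate the $M$ data points obtained by taking the $i$-th observation in each $W_a(Q)$. Let $\hat m_Q$ be the average of these $r$ polynomials, with $\hat m_Q=0$ if $r=0$. For $\ell=0$ this is the kernel estimate with the uniform kernel, evaluated at the center of $Q$. If $p(Q)>0$, let $m_Q$ be the expectation of one interpolating polynomial.

**LEMMA 2.1.** *Let (2.1) and (2.2) hold with $\beta\le\ell+1$. Let $W(Q)\subset G$, $p(Q)>0$, $L(2h(Q))^\beta\le\sigma$ and $z\in Q$. Then*

$$|m_Q(z)-m(z)|\le\Lambda L(2h(Q))^\beta .$$

*Given that the count is $r\ge1$, the variable $\hat m_Q(z)-m_Q(z)$ is centered and sub-Gaussian with variance factor $2\Lambda^2\sigma^2/r$.*

PROOF. Given the numbers of observations in the sets $W_a(Q)$, the interpolating polynomials are independent and identically distributed. Interpolation reproduces $\tau_z$, so the value at $z$ of the polynomial through $(X_a,Y_a)$, $a\le M$, is

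$$m(z)+\sum_a l_a(z)(m-\tau_z)(X_a)+\sum_a l_a(z)(Y_a-m(X_a)).$$

The first sum is bounded by $\Lambda L(2h(Q))^\beta\le\Lambda\sigma$. Given the nodes, the second is centered and sub-Gaussian with variance factor $\Lambda^2\sigma^2$. Hoeffding's lemma, applied to the first sum, finishes the proof.

The next lemma is a form of the moment matching device of Lepski *et al.* (1999).

**LEMMA 2.2.** *Let $D\ge1$ be an integer, $0<\delta<1$ and $0<\epsilon\le(\delta/2e)^D$. There are finitely supported probability measures $\pi_0$ on $[0,\delta]$ and $\pi_1$ on $[0,\delta]\cup\{1\}$, with $\pi_1(\{1\})=\epsilon$, whose moments agree up to order $D$.*

PROOF. Let $c_0,\dots,c_D$ be the values at 1 of the Lagrange polynomials for the nodes $i\delta/D$, $0\le i\le D$. Then $\sum c_i=1$ and

$$\sum_i|c_i|\le\sum_i\frac{(D/\delta)^D}{i!\,(D-i)!}\le(2e/\delta)^D .$$

At the $i$-th node give $\pi_0$ the mass $\epsilon c_i^+$ and $\pi_1$ the mass $\epsilon c_i^-$. Give $\pi_1$ the mass $\epsilon$ at 1, and add to both measures the mass $1-\epsilon\sum c_i^+$ at 0. The interpolation formula shows that the moments agree.

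We shall use three standard facts. First, for almost all $(\mu)$ $x$,

$$\lambda(S_{x,h})/\mu(S_{x,h})\to\varphi(x)<\infty\quad\text{as }h\to0 \tag{2.4}$$

(Wheeden and Zygmund (1977), Corollary 10.50). Second, if $\sum_i(\operatorname{diam}A_i)^s<\infty$, the points lying in infinitely many $A_i$ form a set of dimension at most $s$. Third, a compact set has dimension at least $s$ if it carries a probability measure $\kappa$ of finite energy

$$I_s(\kappa)=\iint\|x-y\|^{-s}\kappa(dx)\kappa(dy)$$

(Mattila (1995), Chapter 8).

## 3. Main results

We first describe the rule. It uses $\ell$ and $\sigma$, but not $\beta$, $L$, $G$ or $\mu$. By rescaling the responses, and scaling the estimate back at the end, we arrange that $2\Lambda^2\sigma^2=1$.

Let $N=2^\nu$ be the largest power of 2 not exceeding $n/4$. Cut from the data $\nu+2$ consecutive samples whose sizes are independent Poisson variables. These are a *pilot* sample and a *main* sample of mean size $N$, and $\nu$ *test* samples of mean size $N/\nu$. If the sizes add up to more than $n$, or if $n<16$, the estimate is 0. We write $N_0(Q)$ for the pilot count, $\hat m_Q$ for the estimate from the main sample, and $\hat m_Q^{(i)}$ for the estimate from the $i$-th test sample.

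A dyadic cube is *admissible* if its level is between $\lceil\log_2\nu\rceil$ and $\nu^2$. The largest admissible cubes are called *blocks*. The letter $k$ runs over the powers of 2 in $[\nu^4,N]$, and $v=k/N$.

*Candidate windows.* Let $Q_k=Q_k(x)$ be the smallest admissible cube that contains $x$ and has $N_0(Q)\ge k$, if there is one. Call $k$ *active* if $Q_{2k}$ exists and differs from $Q_k$.

*Thresholds.* A *configuration* $\Gamma=(B,k,j,j')$ consists of a block, a value of $k$ and two admissible levels $j>j'$. For a cube $Q\subset B$ of level $j$, let $Q'$ and $Q''$ be the cubes of levels $j'$ and $j'+1$ that contain it. Let $\mathcal Q_\Gamma$ consist of those $Q$ for which $N_0(Q)\ge k/4$, $N_0(Q')\ge k/4$, and $W(Q'')$ contains at most $2\nu k$ pilot observations. Let $\xi_{Qai}$ be the point of $[-\nu^2,\nu^2]$ nearest to

$$k^{1/2}\big(\hat m_Q^{(i)}-\hat m_{Q'}^{(i)}\big)(z_a(Q)).$$

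For even $D$ with $2\le D\le\nu$, define

$$T_D=v\sum_{Q\in\mathcal Q_\Gamma}\sum_{a=1}^M\prod_{i=1}^D\xi_{Qai},\qquad e_D=\nu^{4D}v^{1/2}. \tag{3.1}$$

Let $\delta_\Gamma$ be the point of $[1/N,1]$ nearest to $\max_D(T_D-e_D)_+^{1/D}$, and set

$$t_\Gamma=32\{\log(e/\delta_\Gamma)\}^{1/2}. \tag{3.2}$$

*Selection.* For active $k$ put $t_k=t_\Gamma$, where $\Gamma$ consists of the block containing $x$, the value $k$, and the levels of $Q_k$ and $Q_{2k}$. Let $\hat k$ be the smallest active $k$ such that

$$k^{1/2}|\hat m_{Q_k}(x)-\hat m_{Q_{2k}}(x)|>t_k. \tag{3.3}$$

If there is none, let $\hat k$ be the largest $k$ for which $Q_k$ exists. The estimate is $\tilde m_n(x)=\hat m_{Q_{\hat k}}(x)$, or 0 if no $Q_k$ exists.

**THEOREM 3.1.** *Let (2.1) and (2.2) hold with $0<\beta\le\ell+1$. Let $\mu$ be arbitrary if $\ell=0$, and absolutely continuous on $G$ if $\ell\ge1$. Then, for almost all $(\mu)$ $x\in G$ and all $n\ge n(x)$,*

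$$R_n(x)\le C\inf_{h>0}\Big\{L^2h^{2\beta}+\frac{\sigma^2}{n\mu(S_{x,h})}\Big\}+\Delta_n,$$

*where $\Delta_n=n^{-1}\exp\{2(\log\log n)^3\}$ and $C$ depends only on $d$ and $\ell$.*

Since $\Delta_n=n^{-1+o(1)}$, minimizing over $h$ and using (2.4) gives the following.

**COROLLARY 3.1.** *Under the conditions of Theorem 3.1,*

$$\limsup_{n\to\infty}n^{\gamma}R_n(x)\le C L^{2-2\gamma}(\sigma^2\varphi(x))^{\gamma}$$

*for almost all $(\mu)$ $x\in G$. Moreover, $R_n(x)=O(n^{-2\beta/(2\beta+s)})$ at almost all $(\mu)$ points of $G$ where $\liminf_{h\to0}h^{-s}\mu(S_{x,h})>0$, for any $s>0$.*

With $\ell=0$ the rule thus adapts to both the smoothness and the local dimension, with no logarithmic factor. The next theorem describes the remaining points.

**THEOREM 3.2.** *Let (2.1) and (2.2) hold with $0<\beta\le\ell+1$, and let $\mu$ have on $G$ a density bounded away from zero and infinity. Then*

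(a) $R_n(x)=O((\log n/n)^\gamma)$ *for every $x\in G$;*

(b) $R_n(x)=O((\log\log n/n)^\gamma)$ *for all $x\in G$ outside a set of dimension at most $d/2$.*

The lower bound applies to all estimates, possibly randomized, that are jointly measurable in $x$ and the data.

**THEOREM 3.3.** *Let $X$ be uniform on $G=(0,1)^d$, let $Y-m(X)$ be standard normal and independent of $X$, and let $0<\beta_1<\beta_2$. Suppose that a sequence of estimates satisfies*

$$R_n(x)=O(n^{-\gamma(\beta)})\quad\text{for almost all }x\in G \tag{3.4}$$

*whenever $\beta\in[\beta_1,\beta_2]$ and $m$ is Hölder of order $\beta$ on $G$. Then there are $\beta\in[\beta_1,\beta_2]$ and a function $m$, Hölder of order $\beta$ on $G$, for which both*

$$\dim\Big\{x:\limsup_{n\to\infty}\Big(\frac n{\log n}\Big)^{\gamma}R_n(x)>0\Big\}\ge\frac d2$$

*and*

$$\dim\Big\{x:\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{\gamma}R_n(x)>0\Big\}=d .$$

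Combining the three theorems, we obtain

**COROLLARY 3.2.** *In the model of Theorem 3.3, let $\beta_2\le\ell+1$. Consider the set where the risk of $\tilde m_n$ is not $O((w_n/n)^\gamma)$. Its largest dimension, over $\beta\in[\beta_1,\beta_2]$ and $m$ Hölder of order $\beta$, equals*

$$d\quad\text{if }1\le w_n=o(\log\log n),\qquad\quad d/2\quad\text{if }\log\log n\le w_n=o(\log n).$$

*In both cases the set has Lebesgue measure zero, and no estimate satisfying (3.4) has a smaller worst-case dimension. For $w_n=\log n$ the set is empty.*

*Remark 1.* The comparisons (3.3) follow Lepski's method. Thresholds that depend on an estimated proportion $f$ of large coefficients are also familiar, and their squares are of order $\log(1/f)$ (Abramovich *et al.* (2006)). A proportion $f=1/\log n$ is too large to be discarded by the Borel–Cantelli lemma, so such thresholds would leave a factor $\log\log n$ in our bound. The square of (3.2) is at most of order $1+D^{-1}\log(1/f)$ for any $D$ with $4e_D\le f$, and $D$ may grow with $n$. The statistic $T_D$ estimates an even power of a norm, an idea found in Lepski *et al.* (1999). A large value shows that $m$ is rough somewhere in the block, and this permits a low threshold throughout the block.

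*Remark 2.* The proof of Theorem 3.3 uses a change of measure as in Brown and Low (1996), the sparse mixtures of Ingster (1997), and moment matching. The value $d/2$ arises because, among $H$ cells, signals in substantially fewer than $H^{1/2}$ cells cannot be detected unless they are of order $(\log H)^{1/2}$ times the noise.

*Remark 3.* The exceptional sets and the number $n(x)$ depend on the distribution, so there is no conflict with the minimax lower bound at a prescribed point. Our proofs use smoothness on a neighborhood of $x$, not only at $x$. The rule is designed for rates, and no attempt is made to obtain good constants. Averaging over the Poisson sample sizes removes the randomization without increasing $R_n(x)$.

## 4. Proofs

For the upper bounds, fix a compact set $K\subset G$. This is enough, since $G$ is a countable union of such sets. We take $n$ large and consider only blocks meeting $K$. Their windows lie in a fixed compact subset of $G$, on which $m$ is bounded, and Lemma 2.1 applies to their subcubes with $p(Q)>0$. The number of configurations is $O(\nu^{d+5})$. Unless stated otherwise, the positive constants $c,C$ depend only on $d$ and $\ell$.

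We may draw the Poisson samples from an infinite sequence of observations. Indeed, their total size exceeds $n$ with probability at most $e^{-cn}$, and this adds at most $m^2(x)e^{-cn}$ to the risk. The samples are then independent, and so are their restrictions to disjoint sets.

For a configuration $\Gamma$, let $\mathcal Q_\Gamma^0$ be the nonrandom family of cubes $Q\subset B$ of level $j$ such that

$$p(Q)\ge v/2,\qquad p(Q')\ge v/2,\qquad \mu(W(Q''))\le\nu v. \tag{4.1}$$

Put $\theta_{Qa}=k^{1/2}(m_Q-m_{Q'})(z_a(Q))$. Call $Q\in\mathcal Q^0_\Gamma$ *rough* if $\max_a|\theta_{Qa}|\ge2$, and let $J_\Gamma$ be the number of rough cubes. These objects depend on $n$ only through $\nu$.

**LEMMA 4.1.** *For each block $B$ there is an event $\Omega_B$, determined by the pilot and test samples, with $P(\Omega_B^c)\le e^{-c\nu^3}$, on which the following hold for all admissible cubes and all configurations in $B$.*

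(a) *For $r\ge\nu^4/4$, $N_0(Q)\ge r$ implies $Np(Q)\ge r/2$, and $Np(Q)\ge2r$ implies $N_0(Q)\ge r$.*

(b) $\delta_\Gamma\le C(k^{1/2}L2^{-j'\beta}+1/N)$.

(c) *If $D\in[2,\nu]$ is even, $f\le1$ and $vJ_\Gamma\ge f\ge4e_D$, then $\delta_\Gamma\ge(f/2)^{1/D}$.*

PROOF. Require that, for each set $A=W(Q)$ or $W_a(Q)$ with $Q\subset B$ admissible, the number of pilot observations in $A$ differ from $N\mu(A)$ by at most $\frac14\max(N\mu(A),\nu^3)$. There are at most $C2^{d\nu^2}$ such sets, so by Poisson tail bounds the requirement fails with probability at most $e^{-c\nu^3}$. It implies (a), the inclusion $\mathcal Q^0_\Gamma\subset\mathcal Q_\Gamma$, and

$$p(Q)\ge v/8,\quad p(Q')\ge v/8,\quad\mu(W(Q''))\le4\nu v,\qquad Q\in\mathcal Q_\Gamma. \tag{4.2}$$

Condition on such a pilot sample.

Let $Q\in\mathcal Q_\Gamma$, and write the variable that is truncated to give $\xi_{Qai}$ as $\theta_{Qa}+V$. The counts of $Q$ and $Q'$ in a test sample are at least $k/(16\nu)$, except with probability $e^{-c\nu^3}$. Lemma 2.1 therefore gives

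$$|EV|\le e^{-c\nu^3},\qquad EV^2\le C\nu,\qquad P(|V|>\nu^2/4)\le e^{-c\nu^3}.$$

Put $\bar\theta_{Qa}=E\xi_{Qai}$. If $|\theta_{Qa}|\le\nu^2/2$, then

$$|\bar\theta_{Qa}-\theta_{Qa}|\le|EV|+E\{|V|1_{\{|V|>\nu^2/2\}}\}\le1/N.$$

Otherwise $|\bar\theta_{Qa}|\le\nu^2\le2|\theta_{Qa}|$, and $\xi_{Qai}\operatorname{sign}\theta_{Qa}\ge\nu^2/4$ except with probability $e^{-c\nu^3}$. In both cases

$$|\bar\theta_{Qa}|\le2|\theta_{Qa}|+1/N,\qquad\text{and}\qquad|\bar\theta_{Qa}|\ge1\ \text{ if }|\theta_{Qa}|\ge2. \tag{4.3}$$

Independence of the test samples yields $ET_D=v\sum_{Q,a}\bar\theta_{Qa}^D$.

No point lies in more than $3^d$ windows of one level. By (4.2), $\mathcal Q_\Gamma$ therefore has at most $C/v$ members, and at most $C\nu$ of them lie in any one cube $Q''$. Hence each $W(Q')$ meets the corresponding windows of at most $C\nu$ other members. We can thus split $\mathcal Q_\Gamma$ into at most $C\nu$ classes, within each of which the windows $W(Q')$ are disjoint.

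Within a class the variables $\sum_a\prod_i\xi_{Qai}$ are independent and bounded by $M\nu^{2D}$. By Hoeffding's inequality, their sum is within $\nu^{2D+2}v^{-1/2}$ of its mean, except with probability $2e^{-c\nu^4}$. Let $\Omega_B$ be the event that the pilot requirement holds and that this bound holds for all classes, all $D$ and all configurations in $B$. It has the stated probability, and on it

$$|T_D-ET_D|\le C\nu^{2D+3}v^{1/2}\le e_D .$$

It follows that $T_D-e_D\le C\max_{Q,a}|\bar\theta_{Qa}|^D$. Since $|\theta_{Qa}|\le Ck^{1/2}L2^{-j'\beta}$ by Lemma 2.1, (4.3) proves (b). Since $D$ is even, (4.3) also gives $T_D-e_D\ge vJ_\Gamma-2e_D$, which proves (c).

Call $x$ *regular* if $\liminf_{h\to0}h^{-d}\mu(S_{x,h})>0$ and

$$\chi(x)=\liminf_{Q\ni x,\ h(Q)\to0}\ p(Q)/\mu(W(Q))>0.$$

Put $v_0=\exp\{-(\log\nu)^3\}$.

**LEMMA 4.2.** *Let $x\in K$ be regular and let $1\le w_n=O(\log n)$. Suppose that, for all large $n$, every configuration with $v\le v_0$ that has a rough cube containing $x$ satisfies $t_\Gamma^2\le w_n$ on $\Omega_B$. Then, for all large $n$,*

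$$R_n(x)\le C\inf_{h>0}\Big\{L^2h^{2\beta}+\frac{w_n\sigma^2}{n\mu(S_{x,h})}\Big\}+\Delta_n, \tag{4.4}$$

*where $C$ may also depend on $\chi(x)$.*

PROOF. Let $B$ be the block containing $x$. The estimate is either 0 or one of at most $\nu^2$ variables $\hat m_Q(x)$. These have bounded second moments and are independent of $\Omega_B$, so $\Omega_B^c$ contributes $O(\nu^2e^{-c\nu^3})$ to the risk. From now on we condition on pilot and test samples in $\Omega_B$.

Put

$$Z_k=\hat m_{Q_k}(x)-m_{Q_k}(x),\qquad\theta_k=k^{1/2}(m_{Q_k}(x)-m_{Q_{2k}}(x)).$$

By Lemma 4.1(a), $Np(Q_k)\ge k/2$. The main count of $Q_k$ is thus at least $k/4$, except with probability $e^{-ck}$. By Lemma 2.1,

$$P(k^{1/2}|Z_k|>u)\le2e^{-u^2/8}+e^{-c\nu^4},\qquad EZ_k^4\le Ck^{-2}. \tag{4.5}$$

Let $k$ be active, with configuration $\Gamma$, and take $Q=Q_k$, so that $Q'=Q_{2k}$. The minimality of $Q_{2k}$ gives $N_0(Q'')<2k$, whence $p(Q'')<4v$. By regularity, $\mu(W(Q''))\le\nu v$ for large $n$. Thus $Q\in\mathcal Q^0_\Gamma$. If $Q$ is not rough, (2.3) gives $|\theta_k|\le2\Lambda$. If it is rough and $v\le v_0$, then $t_k^2\le w_n$. Also, $t_k^2\le C\nu$ in all cases. Consequently

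$$\min(|\theta_k|,t_k)^2\le\begin{cases}Cw_n,&k\le Nv_0,\\ C\nu,&k>Nv_0.\end{cases} \tag{4.6}$$

Choose $h$ at which the expression in braces in (4.4) is at most twice its infimum. By regularity the infimum is $O((w_n/n)^\gamma)$. Hence both $h$ and $1/(n\mu(S_{x,h}))$ are bounded by negative powers of $n$. Let $Q^*$ be the smallest admissible cube containing $x$ whose side is at least $h$. Let $k^*$ be the largest power of 2 not exceeding $Np(Q^*)/2$. For large $n$,

$$k^*\ge cn\mu(S_{x,h})\ge\nu^4,\qquad b:=\Lambda L(2h(Q^*))^\beta+1/N\le CLh^\beta+2/N. \tag{4.7}$$

By Lemma 4.1(a), for every $k\le k^*$ the cube $Q_k$ exists and lies in $Q^*$. Hence $|m_{Q_k}(x)-m(x)|\le b$ for these $k$.

On $\{\hat k\ge k^*\}$, inequality (3.3) fails for all active $k<\hat k$. Telescoping gives

$$|\tilde m_n(x)-m(x)|\le b+|Z_{k^*}|+\sum_{k\ge k^*,\ k\text{ active}}\Big\{\frac{\min(|\theta_k|,t_k)}{k^{1/2}}+|Z_k|+|Z_{2k}|\Big\}.$$

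By (4.5), (4.6) and Minkowski's inequality, the right side has second moment at most

$$C\{b^2+w_n/k^*+\nu/(Nv_0)\}. \tag{4.8}$$

On $\{\hat k<k^*\}$, inequality (3.3) holds at $\hat k$. Let $q_k$ be the probability of (3.3), with $q_k=0$ for inactive $k$. By (4.5) and the Cauchy–Schwarz inequality, this event contributes at most

$$2b^2+C\sum_{k<k^*}k^{-1}q_k^{1/2}.$$

The terms with $k>b^{-2}$ add up to at most $Cb^2$. For active $k<k^*$ with $k\le b^{-2}$ we have $|\theta_k|\le2\le t_k/2$. Moreover $\delta_\Gamma\le Ck^{1/2}b$ by Lemma 4.1(b), because $Q_{2k}\subset Q^*$. Using (4.5), (3.2) and $\delta_\Gamma\ge1/N$, we get

$$q_k\le4e^{-t_k^2/128}+2e^{-c\nu^4}\le5\delta_\Gamma^8\le Ck^4b^8 .$$

These terms add up to at most $Cb^4\sum_{k\le b^{-2}}k\le Cb^2$.

The whole conditional risk is therefore bounded by (4.8). Since $\nu/(Nv_0)=o(\Delta_n)$, the lemma follows from (4.7).

**PROOF OF THEOREM 3.1.** If $\ell=0$, then (2.4) shows that almost all $(\mu)$ points are regular, with $\chi(x)=1$. If $\ell\ge1$, every Lebesgue point at which the density is positive is regular, with $\chi(x)=3^{-d}\min_a\lambda(W_a)$.

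Put $f=\nu^{-d-8}$, and let $E_\nu$ be the union of the rough cubes of all configurations with $vJ_\Gamma<f$. By (4.1) a rough cube has measure at most $\nu v$. Hence

$$\mu(E_\nu)=O(\nu^{d+5}\cdot\nu f)=O(\nu^{-2}),$$

and almost all $(\mu)$ points lie in only finitely many $E_\nu$.

Now consider a configuration with $vJ_\Gamma\ge f$ and $v\le v_0$. Take $D=2\lceil\log\nu\rceil$. For large $\nu$,

$$e_D\le\exp\{4D\log\nu-\tfrac12(\log\nu)^3\}\le f/4 .$$

Lemma 4.1(c) gives $\log(1/\delta_\Gamma)\le D^{-1}\log(2/f)\le(d+9)/2$, so $t_\Gamma^2\le C$ on $\Omega_B$. Thus Lemma 4.2 applies, with a constant $w_n$, at almost all $(\mu)$ $x\in K$. This proves the theorem.

**PROOF OF THEOREM 3.2.** Every point of $G$ is regular. Since $t_\Gamma^2\le C\nu$, part (a) follows from Lemma 4.2.

For (b), fix $0<\eta<1/4$ and put $s=d(\frac12+2\eta)$. Let $E_{\nu,\eta}$ be the union of the rough cubes of all configurations with $v\le v_0$ and $J_\Gamma<v^{-1/2-\eta}$. By (4.1) and the lower bound on the density, a rough cube has $h(Q)^d=O(\nu v)$. The sum of $h(Q)^s$ over the cubes forming $E_{\nu,\eta}$ is therefore $O(\nu^{d+6}v_0^\eta)$, which is summable in $\nu$. Hence $E^\eta=\limsup_\nu E_{\nu,\eta}$ has dimension at most $s$.

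Any other configuration with $v\le v_0$ has $vJ_\Gamma\ge f:=v^{1/2-\eta}$. Let $D$ be the largest even integer not exceeding $\eta\log(1/v)/(5\log\nu)$. Since $(\log\nu)^3\le\log(1/v)\le\nu$, for large $\nu$ we have

$$2\le D\le\nu,\qquad D\ge\frac{\eta\log(1/v)}{10\log\nu},\qquad e_D\le v^{1/2-4\eta/5}\le f/4 .$$

Lemma 4.1(c) gives $\delta_\Gamma\ge v^{1/D}$, so $t_\Gamma^2\le C\eta^{-1}\log\nu$ on $\Omega_B$. By Lemma 4.2, the bound in (b) holds on $K\setminus E^\eta$. The points of $K$ at which it fails thus belong to $E^\eta$ for every $\eta$, and they form a set of dimension at most $d/2$.

**PROOF OF THEOREM 3.3.** By shrinking $[\beta_1,\beta_2]$ we may assume that it contains no integer. Put $\beta_3=(\beta_1+\beta_2)/2$. We write $R_n(x;m)$ to display the regression function. Constants may now depend on $\beta_1$ and $\beta_2$.

Take an infinitely differentiable $\psi$, supported in $G$, with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]^d$. Let $\mathcal D$ be the family of dyadic subcubes of $[0,1)^d$. For $Q\in\mathcal D$, let $\psi_Q$ be the copy of $\psi$ on $Q$, and let $Q^\circ$ be the concentric closed cube with half the side. Give $\Theta=[\beta_1,\beta_3]\times[0,1]^{\mathcal D}$ the product topology, which is compact and metrizable. For $\omega=(\beta,\theta)\in\Theta$ define

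$$m_\omega=\sum_{Q\in\mathcal D}\theta_Q\,h(Q)^\beta\psi_Q .$$

The map $\omega\mapsto m_\omega$ is continuous in the uniform norm. With $q=\lfloor\beta\rfloor$, the terms of level $j$ differ from their Taylor polynomial of degree $q$ at $x$ by at most

$$C\min\{2^{j(q-\beta)}\|y-x\|^q,\ 2^{j(q+1-\beta)}\|y-x\|^{q+1}\}.$$

Summing over $j$ shows that $m_\omega$ is Hölder of order $\beta$.

We treat two cases together:

$$\text{(I)}\quad 0<s<d/2,\ \ w_n=\log n;\qquad\qquad\text{(II)}\quad 0<s<d,\ \ w_n=\log\log n .$$

*Claim.* In each case there is $c_s>0$ with the following property. Let $O\subset\Theta$ be nonempty and open, let $\kappa$ be a probability measure with bounded density carried by a compact set $F\subset G$, and let $\eta>0$. Then there are an arbitrarily large $n$, a nonempty open $O'\subset O$, and a probability measure $\kappa'$ with bounded density carried by a compact $F'\subset F$, such that $I_s(\kappa')\le(1+\eta)I_s(\kappa)$ and

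$$R_n(x;m_\omega)\ge c_s(w_n/n)^{\gamma(\beta)},\qquad x\in F',\quad\omega=(\beta,\theta)\in O'. \tag{4.9}$$

We first deduce the theorem. Consider the countably many pairs formed by a case and a rational $s$ in its range, and list them so that each occurs infinitely often. Give each pair its own measure and compact set, starting with the uniform distribution on $[1/4,3/4]^d$. At stage $i$ apply the claim, with $\eta=2^{-i}$ and $n\ge i$, to the current open set and to the current measure of the $i$-th pair in the list. Shrink the new open set so that its closure lies in the old one.

By compactness some $\omega$ belongs to all the open sets. For a given pair, the compact sets decrease and the measures have bounded energies. A weak limit point of these measures is carried by the intersection of the compact sets, and it has finite energy by lower semicontinuity. The intersection therefore has dimension at least $s$, and (4.9) holds on it for infinitely many $n$. Letting $s$ increase to $d/2$ in case (I) and to $d$ in case (II) gives the theorem.

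We prove the claim in four steps. Fix $\rho>0$ with $s<d(1-\rho)$, taking $\rho>1/2$ in case (I). Let $\zeta>0$ be a small number, depending only on $\kappa$ and $\eta$, to be specified in Step 4.

*Step 1. A locally uniform form of (3.4).* For a positive integer $A$, let $\Theta_A$ be the set of $\omega=(\beta,\theta)$ such that

$$\lambda\Big\{x\in G:\sup_{n\ge A}n^{\gamma(\beta)}R_n(x;m_\omega)>A\Big\}\le\zeta. \tag{4.10}$$

The likelihood is continuous in $\omega$, so $R_n(x;m_\omega)$ is lower semicontinuous in $\omega$ by Fatou's lemma. A second use of that lemma shows that $\Theta_A$ is closed. By (3.4) these sets cover $\Theta$. By Baire's theorem we may shrink $O$ so that $O\subset\Theta_A$ for some $A$.

Choose $(\beta_0,\theta^0)\in O$ and a level $j_0$ with the following properties: $\beta_0<\beta_3$; $0<\theta_Q^0<1$ at levels up to $j_0$, and $\theta^0_Q=0$ at higher levels; and $O$ contains every $(\beta,\theta)$ for which $\beta$ and the coordinates of levels up to $j_0$ are close enough to those of $(\beta_0,\theta^0)$. The corresponding function $m_0$ is infinitely differentiable.

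Let $j\to\infty$, and put $h=2^{-j}$, $H=h^{-d}$, $b=h^{\beta_0}$ and $\epsilon=H^{-\rho}$. For $u\in[0,1]^H$, indexed by the cubes of level $j$, let

$$m^u=m_0+b\sum_Qu_Q\psi_Q .$$

This function corresponds to a point of $O$ with $\beta=\beta_0$. Set

$$t^2=\begin{cases}c_0\log H&\text{in case (I)},\\ c_0\log\log H&\text{in case (II)},\end{cases}\qquad\quad n=\Big\lfloor\frac{t^2}{2b^2h^d}\Big\rfloor .$$

Here $c_0>0$ is a fixed number smaller than $\min\{2\rho-1,\gamma(\beta_2)-\gamma(\beta_3)\}$ in case (I), and smaller than $\rho(1-\gamma(\beta_2))/2$ in case (II). We have $b^2\sim(t^2/2n)^{\gamma(\beta_0)}$ and $\log n\sim(1+2\beta_0/d)\log H$. Thus, for large $j$,

$$b^2\ge c_s'(w_n/n)^{\gamma(\beta_0)}, \tag{4.11}$$

where $c_s'>0$ does not depend on $O$, $\kappa$ or $\eta$. Write $P_u$ for probability under $m^u$, and let $A_x$ be the event that the estimate at $x$ exceeds $m_0(x)+b/2$.

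*Step 2. Two priors.* In case (I), let $\pi_0$ be the unit mass at 0, and let $\pi_1$ put mass $\epsilon$ at 1 and $1-\epsilon$ at 0. In case (II), take $\pi_0$ and $\pi_1$ from Lemma 2.2 with

$$\delta=(\log H)^{-\rho/4},\qquad D=\lceil3\log H/\log\log H\rceil .$$

This is allowed because $(\delta/2e)^D=H^{-3\rho/4+o(1)}\ge\epsilon$. We show that for every $u$ in the support of $\pi_0^{\otimes H}$ there is a set $E_u$, with $\lambda(E_u)\le\zeta$, such that

$$e^{t^2}P_u(A_x)\to0\quad\text{uniformly in }u\text{ and }x\notin E_u. \tag{4.12}$$

In case (I), $u=0$, and (3.4) applies to $m_0$ with order $\beta_2$. Outside a set of measure at most $\zeta$ we therefore have, uniformly,

$$P_0(A_x)\le4R_n(x;m_0)/b^2=O(n^{\gamma(\beta_3)-\gamma(\beta_2)}).$$

Since $n\ge H$, the choice of $c_0$ gives (4.12).

In case (II), define $\beta'$ by $h^{\beta'}=b\delta$, so that $\beta'\to\beta_0$. For $u\in[0,\delta]^H$ we can write $m^u=m_{(\beta',\theta)}$, where $\theta_Q=\theta^0_Qh(Q)^{\beta_0-\beta'}$ at levels up to $j_0$, $\theta_Q=u_Q/\delta$ at level $j$, and $\theta_Q=0$ elsewhere. For large $j$ this point lies in $O$. Also $n\ge b^{-2}h^{-d}=\delta^2h^{-2\beta'-d}$. By (4.10), outside a set of measure at most $\zeta$,

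$$R_n(x;m^u)\le An^{-\gamma(\beta')}\le Ab^2\delta^{2(1-\gamma(\beta_2))}.$$

On $A_x$ the error is at least $b/4$. Hence $P_u(A_x)\le16A\delta^{2(1-\gamma(\beta_2))}$, and the choice of $c_0$ again gives (4.12).

*Step 3. Change of measure.* With probability tending to one, each cube of level $j$ contains at most $2nh^d$ design points. For such a design,

$$s_Q^2:=b^2\sum_i\psi_Q^2(X_i)\le t^2\quad\text{for all }Q.$$

Given the design, the responses in different cubes are independent. The likelihood ratio of the coefficient $y$ against 0 in the cube $Q$ is $\exp(ys_QZ-y^2s_Q^2/2)$, where $Z$ is standard normal under the coefficient 0.

Let $x\in Q^\circ$, and let $u^Q$ be $u$ with its $Q$-th coordinate replaced by 1. The Cauchy–Schwarz inequality and (4.12) give

$$P_{u^Q}(A_x)\le\{e^{t^2}P_u(A_x)\}^{1/2}+o(1)=o(1),\qquad x\notin E_u. \tag{4.13}$$

Next we change the prior of the other coordinates from $\pi_0$ to $\pi_1$. Let $g_0$ and $g_1$ be the averages of the likelihood ratio in one cube under these priors. Then

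$$E(g_1(Z)-g_0(Z))^2\le\sum_{i\ge1}\frac{t^{2i}}{i!}\Big(\int y^i\,(\pi_1-\pi_0)(dy)\Big)^2 .$$

In case (I), $g_0=1$ and the right side is at most $\epsilon^2e^{t^2}=o(1/H)$. The chi-square distance between the product laws then tends to zero. In case (II), the right side is at most $e^{t^2}t^{2D}/D!=H^{-3+o(1)}$. The total variation distance between the product laws is then at most $H\cdot H^{-3/2+o(1)}\to0$.

From now on let $u$ have the law $\pi_1^{\otimes H}$. Averaging (4.13) and making this change of prior, we obtain, uniformly in $Q$ and $x\in Q^\circ$,

$$E\{P_u(A_x)\mid u_Q=1\}\le r(x)+o(1), \tag{4.14}$$

where $r(x)=\pi_0^{\otimes H}\{u':x\in E_{u'}\}$ satisfies $\int r\,d\lambda\le\zeta$.

*Step 4. Choice of $u$.* Let $g^*$ be a bound for the density of $\kappa$, and put

$$\kappa_u=2^d\epsilon^{-1}\sum_{Q:\,u_Q=1}\kappa|_{Q^\circ}.$$

The indicator of $\bigcup Q^\circ$ is periodic with period $h$ and mean $2^{-d}$. It therefore converges to $2^{-d}$ when tested against any integrable function, and its product in two variables likewise converges to $4^{-d}$. Thus the total mass of $\kappa_u$ has mean tending to 1. Its variance is $O(h^d/\epsilon)=o(1)$.

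In $EI_s(\kappa_u)$, pairs of points in distinct cubes contribute at most $I_s(\kappa)+o(1)$. Pairs in the same cube contribute $O(\epsilon^{-1}h^{d-s})=O(h^{d(1-\rho)-s})=o(1)$. Finally, by (4.14),

$$E\,\kappa_u\{x:P_u(A_x)\ge1/2\}\le2^{d+1}g^*\zeta+o(1).$$

Choose $\alpha\in(0,1/3)$ with $(1+\alpha)/(1-3\alpha)^2\le1+\eta$, and let $\zeta$ satisfy $2^{d+1}g^*\zeta<\alpha^2/(1+\alpha)$. By Markov's inequality, $I_s(\kappa_u)\le(1+\alpha)I_s(\kappa)$ with probability at least $\alpha/(1+\alpha)-o(1)$. Hence, for all large $j$, some $u$ satisfies this inequality together with

$$\kappa_u(G)\ge1-\alpha,\qquad\kappa_u\{x:P_u(A_x)\ge1/2\}\le\alpha .$$

Take a compact set $F'\subset F\cap\bigcup_{u_Q=1}Q^\circ$, with $\kappa_u(F')\ge1-3\alpha$, on which $P_u(A_x)<1/2$. The normalized restriction $\kappa'$ of $\kappa_u$ to $F'$ has bounded density and the required energy.

For $x\in F'$ we have $m^u(x)=m_0(x)+b$. Let $O'\subset O$ be a neighborhood of the point that represents $m^u$ with order $\beta_0$. Take it so small that, throughout $O'$, $\sup|m_\omega-m^u|\le b/4$, the laws of the sample of size $n$ under $m_\omega$ and $m^u$ are within $1/4$ in total variation, and $(w_n/n)^{\gamma(\beta)}\le2(w_n/n)^{\gamma(\beta_0)}$.

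For $\omega\in O'$ and $x\in F'$, the complement of $A_x$ has probability at least $1/4$, and the error on it is at least $b/4$. So $R_n(x;m_\omega)\ge b^2/64$, and (4.11) gives (4.9) with $c_s=c_s'/128$. This proves the claim and Theorem 3.3.
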